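# A short proof of the error bound for robust estimation of high-dimensional volatility models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lin and Zhu (2025) give a non-asymptotic error bound for a truncated, $\ell_1$-regularized least squares estimator of the BEKK-ARCH model, assuming $4+4\epsilon$ moments and geometric $\alpha$-mixing. We prove their bound, with the same tuning rates and confidence level, from three short lemmas. The proof uses no restricted eigenvalue condition and quotes no concentration inequality. Serial dependence is handled by averaging over the translates of one Cantor-type set. All constants are explicit, the sparsity may grow, and the sample size condition is not needed.

## 1 Introduction

Conditional covariances of large portfolios must be learned from returns that are serially dependent and heavy-tailed. For the BEKK-ARCH model of Engle and Kroner (1995), Chen, Lin and Zhu (2025), henceforth CLZ, truncate the returns and apply a regularized least squares estimator (LSE) to the vector autoregressive (VAR) form of the model. Their main result, Theorem 1, bounds the error of this estimator. Their results on coefficient recovery and model selection rest on it.

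The proof in CLZ uses six primary lemmas, two lemmas on mixing, and an inequality of Bosq (1998, Theorem 1.4). Its length has two sources:

- **(D1) (curvature)** A restricted eigenvalue condition is verified for the sample Gram matrix, and the gradient of the loss receives a separate bias and concentration analysis.
- **(D2) (dependence)** The stated failure probability is $C\exp[-Cs\log T\log q]$, where $T$ is the sample size, $s$ the sparsity and $q$ the number of regressors. When $q\to\infty$, this is smaller than every power of $T$.

Regarding (D1), restricted eigenvalues are the usual route to Lasso bounds (Bickel, Ritov and Tsybakov, 2009), and Dijk and Cho (2025) also take it for truncated VAR data. Constrained $\ell_1$ estimators admit a shortcut: their $\ell_1$ norm is controlled, so the sample Gram matrix can be exchanged for the population one. See Cai, Liu and Luo (2011), Han, Lu and Liu (2015) and, closest to our setting, Wang and Tsay (2023, Propositions 1–2). We apply their device to the penalized estimator.

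Regarding (D2), CLZ use blocks of length of order $\log T$. The remainder in Bosq's inequality is then only bounded by a fixed power of $T$, so this step does not give the stated probability when $q\to\infty$. The Bernstein inequality of Merlevède, Peligrad and Rio (2009, Theorem 2), used recently by Dedecker et al. (2026), does not give it either. Its linear term carries $(\log T)^2$, which limits the exponent here to order $s\log q$. Adamczak (2008) obtains a single logarithm for Markov chains, but with constants that depend on a regeneration structure.

This paper makes three simplifications. First, we resolve (D2) by combining the Cantor-set factorization of Merlevède, Peligrad and Rio (2009, Lemma 10) with the averaging over covers of Hoeffding (1963) and Janson (2004). Where the former authors repeat their construction on the complement of the Cantor set, we average over its translates. Both ingredients are known, although we have not seen them combined. Second, one truncation estimate covers every sample moment in the loss. Third, the restricted eigenvalue analysis disappears.

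Section 2 recalls the model and the estimator, Section 3 states the theorem, and Section 4 concludes. The Supplementary Material contains the complete proof.

For a matrix $\mathbf A$ with columns $\mathbf A_{\cdot,j}$, we write $\|\mathbf A\|_{a,\infty}=\max_j\|\mathbf A_{\cdot,j}\|_a$ and $\|\mathbf A\|_{1,1}=\sum_j\|\mathbf A_{\cdot,j}\|_1$. The Frobenius norm is $\|\mathbf A\|_{\mathrm F}$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the dimension, the sample size or the sparsity.

## 2 Methodology

### 2.1 BEKK-ARCH model and its VAR form

The returns $\mathbf r_t\in\mathbb R^N$ satisfy
$$
\mathbf r_t=\boldsymbol\Sigma_t^{1/2}\boldsymbol\eta_t,\qquad 
\boldsymbol\Sigma_t=\boldsymbol\Omega+\sum_{i=1}^p\sum_{k=1}^{K_i}\mathbf A_{ik}\mathbf r_{t-i}\mathbf r_{t-i}^{\mathrm T}\mathbf A_{ik}^{\mathrm T}.
$$
Here $\boldsymbol\Omega$ is positive definite. The $\boldsymbol\eta_t$ are i.i.d. and independent of past returns, with mean zero and identity covariance. Put $d=N(N+1)/2$, $q=pd+1$, and
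$$
\mathbf y_t=\operatorname{vech}(\mathbf r_t\mathbf r_t^{\mathrm T})\in\mathbb R^d,\qquad 
\mathbf x_t=(1,\mathbf y_{t-1}^{\mathrm T},\dots,\mathbf y_{t-p}^{\mathrm T})^{\mathrm T}\in\mathbb R^q .
$$
The conditional mean of $\mathbf y_t$ given the past is $\operatorname{vech}(\boldsymbol\Sigma_t)=\boldsymbol\Theta^{*\mathrm T}\mathbf x_t$, where $\boldsymbol\Theta^*\in\mathbb R^{q\times d}$ is the true coefficient matrix. For a stationary process with finite fourth moments, it follows that
$$
\mathbb E(\mathbf x_t\mathbf y_t^{\mathrm T})=\boldsymbol\Gamma_x\boldsymbol\Theta^*,\qquad\text{where }\boldsymbol\Gamma_x=\mathbb E(\mathbf x_t\mathbf x_t^{\mathrm T}).\tag{1}
$$

### 2.2 Estimation

For $\tau>0$, let $r_{t,j}(\tau)=\operatorname{sign}(r_{t,j})\min\{|r_{t,j}|,\tau\}$, and form $\mathbf y_t(\tau)$ and $\mathbf x_t(\tau)$ from these truncated returns. The regularized LSE of CLZ is any
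$$
\widehat{\boldsymbol\Theta}\in\operatorname*{argmin}_{\boldsymbol\Theta\in\mathbb R^{q\times d}}\ \frac1{2T}\sum_{t=1}^T\|\mathbf y_t(\tau)-\boldsymbol\Theta^{\mathrm T}\mathbf x_t(\tau)\|_2^2+\lambda\|\boldsymbol\Theta\|_{1,1}.\tag{2}
$$

## 3 Theoretical Analysis

Suppose that each column of $\boldsymbol\Theta^*$ has at most $s\ge1$ nonzero entries. We take $\lambda_{\min}(\boldsymbol\Gamma_x)>0$, since the bounds are otherwise void. The following is Assumption 2 of CLZ with its constants named.

**Assumption 1 (Process).** (i) The process $\{\mathbf r_t\}$ is strictly stationary, and $\max_j\mathbb E|r_{t,j}|^{4+4\epsilon}\le M$ for some $\epsilon\in(0,1]$ and $M\ge1$. (ii) Its $\alpha$-mixing coefficients satisfy $\alpha(\ell)\le c_\alpha\bar\zeta^{\,\ell}$ for constants $c_\alpha\ge1$ and $\bar\zeta\in(0,1)$.

Let $T_{\rm eff}=T/(\log T)^2$ and
$$
\tau_0=\Big(\frac{MT_{\rm eff}}{\log q}\Big)^{\frac1{4+4\epsilon}},\qquad 
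\delta=\Big(\frac{M^{1/\epsilon}\log q}{T_{\rm eff}}\Big)^{\frac\epsilon{1+\epsilon}},\qquad 
b=p+\Big\lceil\frac{1+\log c_\alpha}{\log(1/\bar\zeta)}\Big\rceil .
$$

**Theorem 1 (Upper bounds for the regularized LSE).** *Let Assumption 1 hold, let $T\ge2$, and let $\tau_0/c\le\tau\le c\tau_0$ for a constant $c\ge1$.*

*(i) Let $m\ge1$ and $\lambda\ge112\,bc^4m\,(1+\|\boldsymbol\Theta^*\|_{1,\infty})\,\delta$. With probability at least $1-11\exp(-m\log T\log q)$, every solution of (2) satisfies*
$$
N^{-1}\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_{\mathrm F}\le\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_{2,\infty}\le\frac{10\sqrt s\,\lambda}{\lambda_{\min}(\boldsymbol\Gamma_x)} .
$$

*(ii) (CLZ, Theorem 1.) In particular, if $\lambda\asymp s\|\boldsymbol\Theta^*\|_{1,\infty}\delta$, then with probability at least $1-11\exp[-s\log T\log(pd+1)]$,*
$$
\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_{\mathrm F}\lesssim s^{3/2}N\|\boldsymbol\Theta^*\|_{1,\infty}\lambda_{\min}^{-1}(\boldsymbol\Gamma_x)\Big(\frac{M^{1/\epsilon}\log(pd+1)}{T_{\rm eff}}\Big)^{\frac\epsilon{1+\epsilon}} .
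$$

Three comments are in order. First, the constants in (ii) follow the conventions in the proof of CLZ:

- The lag order $p$ is fixed.
- The constant in $\lambda$ is sufficiently large, as their Lemma B.3 requires.
- The norm $\|\boldsymbol\Theta^*\|_{1,\infty}$, which is at least $\max_j\Omega_{jj}$, is bounded away from zero. The proof of their Lemma B.2 uses this to replace $1+\|\boldsymbol\Theta^*\|_{1,\infty}$ by $C\|\boldsymbol\Theta^*\|_{1,\infty}$. Section E shows that (ii) is false without it.

Part (i) is explicit and involves no such conventions.

Second, CLZ assume $T\gtrsim N^{1+1/\epsilon}\log(pd+1)$, and their proof treats $s$ as a constant. Neither restriction is used here.

Third, part (ii) is the case $m=s$ of part (i). The choice $m=1$, with the smallest admissible $\lambda$, replaces $s^{3/2}$ by the usual Lasso factor $s^{1/2}$. The failure probability is then still at most $11q^{-\log T}$.

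## 4 Conclusion and Discussion

The upper bound of CLZ follows from one entrywise bound on the truncated sample moments and the optimality conditions of (2). Their results that use this bound as an input may use Theorem 1 instead. Their minimax lower bound is a separate statement and is not treated here.

The BEKK structure enters only through (1). Theorem 1 therefore also holds under misspecification, provided that Assumption 1 holds and the best linear predictor $\boldsymbol\Theta^*=\boldsymbol\Gamma_x^{-1}\mathbb E(\mathbf x_t\mathbf y_t^{\mathrm T})$ has $s$-sparse columns.

---

# Supplementary Material

Section A fixes notation and Section B states three lemmas. Section C deduces Theorem 1 from them, and Section D proves them. The example in Section E is not needed for the proof.

## A Notation

Write $\mathcal F_{t_1}^{t_2}=\sigma(\mathbf r_t:t_1\le t\le t_2)$. Then $\alpha(\ell)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\mathcal F_{-\infty}^t$ and $B\in\mathcal F_{t+\ell}^\infty$. The integer $b$ was chosen so that
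$$
\alpha(bh-p)\le\big(c_\alpha\bar\zeta^{\,b-p}\big)^h\le e^{-h}\qquad\text{for all integers }h\ge1.\tag{A.1}
$$
Put $R=\|\boldsymbol\Theta^*\|_{1,\infty}$ and
$$
\widehat{\boldsymbol\Gamma}_x=\frac1T\sum_{t=1}^T\mathbf x_t(\tau)\mathbf x_t(\tau)^{\mathrm T},\qquad 
\widehat{\boldsymbol\Gamma}_{xy}=\frac1T\sum_{t=1}^T\mathbf x_t(\tau)\mathbf y_t(\tau)^{\mathrm T}.
$$
The only random quantity we need to control is the largest entrywise error,
$$
\rho=\max\big\{\|\widehat{\boldsymbol\Gamma}_x-\boldsymbol\Gamma_x\|_{\infty,\infty},\ \|\widehat{\boldsymbol\Gamma}_{xy}-\boldsymbol\Gamma_x\boldsymbol\Theta^*\|_{\infty,\infty}\big\}.
$$

## B Primary Lemmas

Assumption 1 and $T\ge2$ are in force throughout. Lemma B.1 handles dependence, Lemma B.2 handles truncation, and Lemma B.3 is deterministic.

**Lemma B.1 (Concentration).** *For $1\le t\le T$, let $W_t$ be $\mathcal F_{t-p}^t$-measurable with $|W_t|\le1$ and $\mathbb EW_t^2\le v$. Then, for every $u>0$,*
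$$
\mathbb P\Big(\Big|\sum_{t=1}^T(W_t-\mathbb EW_t)\Big|>Tv+12\,bu\log T\Big)\le2e^{1-u}.
$$

**Lemma B.2 (Truncated moments).** *For all $\tau,u>0$, with probability at least $1-11q^2e^{-u}$,*
$$
\rho\le\frac{8M}{\tau^{4\epsilon}}+\frac{12\,b\tau^4u\log T}{T}.
$$

**Lemma B.3 (Deterministic bound).** *If $\lambda>0$ and $\lambda\ge2(1+R)\rho$, then every solution of (2) satisfies*
$$
\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_{2,\infty}\le10\sqrt s\,\lambda/\lambda_{\min}(\boldsymbol\Gamma_x).
$$

## C Proof of the Main Result

**Proof of Theorem 1.** Apply Lemma B.2 with $u=(m\log T+2)\log q$. The failure probability is at most $11\exp(-m\log T\log q)$. Since $3\log2>2$, we have $u\le4m\log T\log q$. The definitions of $\tau_0$ and $\delta$ give
$$
M\tau_0^{-4\epsilon}=\tau_0^4\log q/T_{\rm eff}=\delta .
$$
Hence, on the event of Lemma B.2,
$$
\rho\le8c^4\delta+48\,bc^4m\delta\le56\,bc^4m\delta\le\frac{\lambda}{2(1+R)} .
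$$
Lemma B.3 now gives the second inequality in (i). The first holds because there are $d\le N^2$ columns. For (ii), take $m=s$ and use $1+R\lesssim R$. $\square$

## D Proofs of Primary Lemmas

**Proof of Lemma B.1.** Let $\xi_t=W_t-\mathbb EW_t$ for $1\le t\le T$, and $\xi_t=0$ for all other integers $t$. For finite $I\subset\mathbb Z$, put
$$
S(I)=\sum_{t\in I}\xi_t,\qquad\Lambda(I)=\log\mathbb Ee^{S(I)} .
$$
Jensen's inequality gives $\Lambda(I)\ge0$. Since $e^w\le1+w+w^2$ on $[-1,1]$, we have $\mathbb Ee^{W_t}\le e^{\mathbb EW_t+v}$, that is, $\Lambda(\{t\})\le v$. Set $J=\lceil\log_2T\rceil$ and $g_j=b(2^{j+2}+J)$.

*Step 1: two distant sets.* Suppose that $|I|=|I'|=2^j$ and $\min I'-\max I=g_j$. The variables $F=e^{S(I)}$ and $G=e^{S(I')}$ take values in $[0,e^{2^{j+1}}]$. They are measurable with respect to $\mathcal F_{-\infty}^{\max I}$ and $\mathcal F_{\min I'-p}^\infty$, respectively. By (A.1),
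$$
\operatorname{Cov}(F,G)=\int_0^\infty\!\!\int_0^\infty\operatorname{Cov}(\mathbf 1_{F>x},\mathbf 1_{G>y})\,dx\,dy\le e^{2^{j+2}}\alpha(g_j-p)\le e^{-J}.
$$
Because $\mathbb EF\,\mathbb EG\ge1$, this gives $\mathbb E(FG)\le(1+e^{-J})\,\mathbb EF\,\mathbb EG$. Therefore
$$
\Lambda(I\cup I')\le\Lambda(I)+\Lambda(I')+e^{-J}.\tag{D.1}
$$

*Step 2: a Cantor-type set.* Define $I_0=\{0\}$ and $I_{j+1}=I_j\cup(I_j+\max I_j+g_j)$. Then $|I_J|=2^J$ and
$$
\max I_J=\sum_{j=0}^{J-1}2^{J-1-j}g_j\le3bJ\,2^J.
$$
Each translate of $I_J$ is built from its points by $2^J-1$ unions of the kind in Step 1. Since $2^Je^{-J}\le1$, (D.1) yields
$$
\Lambda(I_J+a)\le1+\sum_{t\in I_J+a}\Lambda(\{t\})\qquad\text{for all }a\in\mathbb Z.\tag{D.2}
$$

*Step 3: averaging over translates.* Put $\kappa=4bJ$ and $n=\kappa2^J$, so that $n\ge T+\max I_J$. Let $a$ range over the $n$ integers $T-n+1,\dots,T$. This range contains $t-i$ whenever $1\le t\le T$ and $i\in I_J$. Each $t\in\{1,\dots,T\}$ therefore lies in exactly $2^J=n/\kappa$ of the sets $I_J+a$. With $S=\sum_{t=1}^T\xi_t$, it follows that
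$$
\frac S\kappa=\frac1n\sum_aS(I_J+a).
$$
Hölder's inequality, (D.2) and the same count give
$$
\log\mathbb Ee^{S/\kappa}\le\frac1n\sum_a\Lambda(I_J+a)\le1+\frac{Tv}\kappa .
$$
By Markov's inequality, $\mathbb P(S>Tv+\kappa u)\le e^{1-u}$. Apply this to $-W_t$ as well, and note that $\kappa\le8b\log_2T\le12b\log T$. $\square$

**Proof of Lemma B.2.** Fix an entry $Z_t$ of $\mathbf x_t\mathbf x_t^{\mathrm T}$ or $\mathbf x_t\mathbf y_t^{\mathrm T}$, and let $Z_t(\tau)$ be the same entry formed from truncated returns. By (1), $\rho$ is the maximum of
$$
\Big|\frac1T\sum_{t=1}^TZ_t(\tau)-\mathbb EZ_1\Big|
$$
over at most $2q^2$ such entries. Each $Z_t$ is a product of four factors, and each factor is either $1$ or a coordinate of one of $\mathbf r_{t-p},\dots,\mathbf r_t$. Let $H_t$ be the largest absolute value of these factors. Then $|Z_t|\le H_t^4$ and $\mathbb EH_t^{4+4\epsilon}\le4M$.

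If $\tau<1$, then $|Z_t(\tau)|\le1$ and $\mathbb E|Z_t|\le4M$. Thus $\rho\le5M$, and the claim holds surely.

Let $\tau\ge1$, so that truncation leaves the factor $1$ unchanged. Truncation preserves signs, does not increase absolute values, and has no effect when $H_t\le\tau$. Hence
$$
|Z_t-Z_t(\tau)|\le H_t^4\mathbf 1_{H_t>\tau}\le\tau^{-4\epsilon}H_t^{4+4\epsilon},\qquad 
Z_t(\tau)^2\le\min\{H_t,\tau\}^8\le\tau^{4-4\epsilon}H_t^{4+4\epsilon}.
$$
The first bound gives $|\mathbb EZ_1(\tau)-\mathbb EZ_1|\le4M\tau^{-4\epsilon}$. The second lets us apply Lemma B.1 to $W_t=Z_t(\tau)/\tau^4$ with $v=4M\tau^{-4-4\epsilon}$. With probability at least $1-2e^{1-u}$, we obtain
$$
\Big|\frac1T\sum_{t=1}^TZ_t(\tau)-\mathbb EZ_1(\tau)\Big|\le\frac{4M}{\tau^{4\epsilon}}+\frac{12\,b\tau^4u\log T}T .
$$
Add the bias and take a union bound over the entries, using $4e<11$. $\square$

**Proof of Lemma B.3.** Problem (2) separates over columns. Fix $j$, and write $\boldsymbol\theta^*=\boldsymbol\Theta^*_{\cdot,j}$, $\widehat{\boldsymbol\theta}=\widehat{\boldsymbol\Theta}_{\cdot,j}$ and $\boldsymbol\Delta=\widehat{\boldsymbol\theta}-\boldsymbol\theta^*$. The quadratic loss $\mathbb L$ of this column has gradient $\nabla\mathbb L(\boldsymbol\theta)=\widehat{\boldsymbol\Gamma}_x\boldsymbol\theta-(\widehat{\boldsymbol\Gamma}_{xy})_{\cdot,j}$. By the definition of $\rho$,
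$$
\|\nabla\mathbb L(\boldsymbol\theta)-\boldsymbol\Gamma_x(\boldsymbol\theta-\boldsymbol\theta^*)\|_\infty\le\rho\,(1+\|\boldsymbol\theta\|_1)\qquad\text{for all }\boldsymbol\theta.\tag{D.3}
$$

At $\boldsymbol\theta=\boldsymbol\theta^*$, this gives $\|\nabla\mathbb L(\boldsymbol\theta^*)\|_\infty\le\lambda/2$. By the minimality of $\widehat{\boldsymbol\theta}$ and the convexity of $\mathbb L$,
$$
\|\widehat{\boldsymbol\theta}\|_1-\|\boldsymbol\theta^*\|_1\le\frac{\mathbb L(\boldsymbol\theta^*)-\mathbb L(\widehat{\boldsymbol\theta})}\lambda\le-\frac{\nabla\mathbb L(\boldsymbol\theta^*)^{\mathrm T}\boldsymbol\Delta}{\lambda}\le\frac12\|\boldsymbol\Delta\|_1 .
$$
The last expression is at most $(\|\widehat{\boldsymbol\theta}\|_1+\|\boldsymbol\theta^*\|_1)/2$. The first is at least $\|\boldsymbol\Delta\|_1-2\|\boldsymbol\Delta_{\mathcal S}\|_1$, where $\mathcal S$ is the support of $\boldsymbol\theta^*$. These two facts give, respectively,
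$$
\|\widehat{\boldsymbol\theta}\|_1\le3R\qquad\text{and}\qquad\|\boldsymbol\Delta\|_1\le4\|\boldsymbol\Delta_{\mathcal S}\|_1\le4\sqrt s\,\|\boldsymbol\Delta\|_2 .
$$

The first-order condition for (2) implies $\|\nabla\mathbb L(\widehat{\boldsymbol\theta})\|_\infty\le\lambda$. Using (D.3) at $\boldsymbol\theta=\widehat{\boldsymbol\theta}$, we get $\|\boldsymbol\Gamma_x\boldsymbol\Delta\|_\infty\le\lambda+\rho(1+3R)\le5\lambda/2$. Therefore
$$
\lambda_{\min}(\boldsymbol\Gamma_x)\|\boldsymbol\Delta\|_2^2\le\boldsymbol\Delta^{\mathrm T}\boldsymbol\Gamma_x\boldsymbol\Delta\le\|\boldsymbol\Delta\|_1\|\boldsymbol\Gamma_x\boldsymbol\Delta\|_\infty\le10\sqrt s\,\lambda\|\boldsymbol\Delta\|_2 .\qquad\square
$$

## E An Example on the Implicit Constants

We show that Theorem 1(ii) cannot hold uniformly as $R\to0$. Take $N=p=s=\epsilon=1$, $\mathbf A_{11}=0$ and $a=(\log T)^2$. Let the $r_t$ be i.i.d. and symmetric, with $r_t^2=a$ with probability $a^{-4}$ and $r_t=0$ otherwise. Then $M=1$, $R=a^{-3}$, $\lambda_{\min}(\boldsymbol\Gamma_x)\sim a^{-2}$ and $\delta\asymp T^{-1/2}\log T$. The bound in (ii) would be of order $\delta/a=o(T^{-1/2})$.

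For large $T$ no return is truncated, and $\widehat{\boldsymbol\Gamma}_x-\boldsymbol\Gamma_x=O_P(T^{-1/2})$. By the first-order condition, $\widehat{\boldsymbol\Theta}$ lies within $\sqrt2\lambda/\lambda_{\min}(\widehat{\boldsymbol\Gamma}_x)=O_P(\delta/a)$ of the ordinary LSE.

Let $z_t$ be $r_t^2$ standardized to mean zero and variance one, so that $|z_t|\lesssim a^2$. The slope of the ordinary LSE, multiplied by $\sqrt T$, equals $T^{-1/2}\sum_tz_{t-1}z_t+o_P(1)$. By the martingale central limit theorem, this converges in distribution to a standard normal variable. The true slope is zero, so the bound in (ii) fails with probability tending to one.
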